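# Aging, long memory and self-tuning toward criticality in a neuron with power-law ion channels

Claude

*Autonomous unpublished manuscript*

Ion channels recover from slow inactivation over many timescales, and isolated neurons fire with long-range correlations. The link between these facts is hard to analyze, because the channels of a neuron control the voltage that controls them. We study this closed loop for $N$ channels of the Soudry–Meir type, which recover at rate $c(V)/(\text{age}+t_0)$. The number of channels and the feedback strength are arbitrary, and the membrane is any Markov process with a uniform regeneration property. Let $c_k$ be the mean of $c$ when $k$ channels are blocked. Outside one borderline case, these numbers determine a nonrandom number $K$ of aging channels, and the rest of the neuron converges in time average to a stationary process. That process has long memory exactly when $K<N$ and $\alpha=c_{K+1}\le 2$. For $\alpha<2$, its spike count has variance of order $T^{3-\alpha}$ and an $\alpha$-stable limit, provided that blocking one more channel changes the firing rate. Finally, suppose that inactivation raises the mean of $c$ across 1, with slope bounded above and below. Then, as $N$ grows and inactivation becomes slow relative to $t_0$ and to the membrane, $\alpha$ tends to 1, the value corresponding to $1/f$ noise.

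Keywords: ion channels, slow inactivation, feedback, aging, long memory, self-organized criticality, regenerative processes

## INTRODUCTION

Sodium channels recover from slow inactivation on a timescale that grows with the duration of the preceding depolarization (Toib et al., 1998). One level higher, neurons isolated from synaptic input fluctuate in responsiveness for hours, with spectra close to $1/f$ (Gal et al., 2010; Gal and Marom, 2013). Does the history dependence of the channels pass to the cell? Does their long memory survive feedback through the voltage, and with what exponent? Is there a reason for that exponent to be near the $1/f$ value?

Soudry and Meir (2010) introduced a two-state channel whose inactivation times have a power-law tail with a voltage-dependent exponent $c$. At fixed voltage the channel ages if $c<1$ and has long memory if $1<c<2$. Their analysis treats the voltage as given, and they identified its extension to a neuron as a major theoretical challenge. In a neuron the tail exponent is itself a dynamical variable. It depends on which channels are inactivated, so the inactivation times are dependent and their tails are not known in advance.

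Here we determine the long-time behavior of this loop, with no linearization and no large-population limit. We assume that the membrane is Markovian and returns to a reference state at a uniformly positive rate. The guiding observation is that a channel which stays inactivated for a long time sees the neuron that remains when it is removed. Its tail exponent is therefore an average over that reduced neuron.

Repeating this observation gives a finite recursion. Except when it ends at an exponent equal to 1, the recursion identifies how many channels age and gives the joint law of their ages. It also gives the long-memory exponent of the limiting process. We then prove that a negative feedback which carries the mean exponent across 1 drives the long-memory exponent toward 1, when inactivation is slow and channels are numerous.

The article is organized as follows. Section 'The Model' defines the closed loop. The theorems are stated in Sections 'Aging and History Dependence', 'Temporal Correlations' and 'Self-Tuning Toward the Critical Exponent', and compared with the literature in Section 'Relation to Previous Work'. Section 'Discussion' summarizes them and their limits. The proofs are in Section 'Methods'.

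## RESULTS

### THE MODEL

#### Background

A channel is either available or inactivated. We give channel $i$ a *clock* $y_i$, equal to $0$ while it is available and to $a+t_0$ when it has been inactivated for time $a$. Here $t_0>0$ is fixed. Following Eq. 45 of Soudry and Meir (2010), when the membrane is in state $x$,

$$
\text{inactivation rate}=\gamma(x),\qquad \text{recovery rate}=\frac{c(x)}{y_i}. \tag{1}
$$

The functions $\gamma$ and $c$ are measurable, with $0<\gamma_-\le\gamma\le\gamma_+<\infty$ and $0<c_-\le c\le c_+<\infty$.

#### Model description

There are $N$ channels, of which $m_t$ are inactivated at time $t$. The membrane state $X_t$ takes values in a Polish space. It includes the voltage, the fast gates and the state of any random stimulus.

While $m_t=m$, the membrane follows a time-homogeneous Markov dynamics that depends on $m$. Technically this is a Borel right process with left limits, for example a Feller or piecewise deterministic process. The channels switch at the rates in Eq. 1, and $X$ does not jump when they do. We assume throughout:

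**(A)** There are $h,\eta>0$ and states $x_0,\dots,x_N$ such that, with $m$ held fixed, the membrane visits $x_m$ within time $h$ with probability at least $\eta$, from every initial state.

This holds for irreducible finite-state membranes. It also holds for a single-compartment Hodgkin–Huxley membrane with constant current, finitely many stochastic fast gates, and sodium conductance scaled by $1-m/N$. In that model the voltage can be confined to a compact interval. Opening only the potassium channels, and then closing all gates, sweeps it through a fixed value between the two corresponding equilibrium potentials, assumed distinct.

A *window observable* $F$ is a bounded measurable function of the path of $(X,m)$ on a finite interval $[0,w]$. We write $F_s$ for its value on $[s,s+w]$.

An *output* is a right-continuous additive functional $S(t)$ of that path, with increments bounded by a constant times $1+t$ on intervals of length $t$. Examples are the spike count of a neuron with an absolute refractory period, and $\int_0^t f(X_s,m_s)\,ds$ for bounded $f$.

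#### Blocked channels and levels

*Level $k$* is the same neuron with $k$ channels held inactivated forever. These *blocked* channels are counted in $m$, and the other $N-k$ channels are *free*. Level 0 is the neuron itself.

The state $Z_t$ of a level consists of $X_t$ and the free clocks. We write $|z|$ for the largest free clock in state $z$, with $|z|=0$ if there is none. In the *ground state* $o$, the membrane is at $x_k$ and all free channels are available. Put

$$R=\inf\{t\ge1: Z_t=o\}.$$

Starting from $o$, successive repetitions of $R$ cut the path into independent, identically distributed cycles.

We call a level *stable* if $\sup_{|z|\le L}\mathbb E_zR<\infty$ for every $L$, and *null* if $\mathbb E_oR=\infty$. A stable level has a stationary version, whose expectation we denote by $\langle\cdot\rangle_k$. For such a level and a given output, define

$$
c_k=\langle c(X)\rangle_k,\qquad r_k=\langle S(1)\rangle_k. \tag{2}
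$$

For the spike count, $r_k$ is the mean firing rate with $k$ channels blocked.

### AGING AND HISTORY DEPENDENCE

#### The number of aging channels

**Theorem 1.** *Assume (A). Level $N$ is stable. If $k\geq 1$ and levels $k,\dots,N$ are stable with $c_k,\dots,c_N>1$, then level $k-1$ is stable. We may therefore compute $c_N,c_{N-1},\dots$ in turn and stop at the first index $K\ge1$ with $c_K\le1$, setting $K=0$ if there is none. Always*

$$
K=0\qquad\text{or}\qquad N-K<\frac1{\gamma_-t_0}. \tag{3}
$$

*Suppose that $K=0$ or $c_K<1$. Then the unblocked neuron has the following properties, from every initial state.*

*(i) It has a stationary distribution if and only if $K=0$.*

*(ii) For every window observable, $t^{-1}\int_0^tF_s\,ds\to\langle F\rangle_K$ in probability.*

*(iii) Up to ordering of the coordinates,*

$$
t^{-1}\bigl(y_1(t),\dots,y_N(t)\bigr)\ \Longrightarrow\ (B_1,\dots,B_K,0,\dots,0), \tag{4}
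$$

*where the $B_i$ are independent $\mathrm{Beta}(1-c_K,c_K)$ variables.*

Thus the neuron behaves as though it had blocked exactly $K$ of its channels, although every inactivation eventually ends. At fixed voltage only $K=0$ and $K=N$ occur. Theorem 3 below shows that feedback can produce every intermediate value.

Eq. 3 says where stationarity is decided. Only the levels with fewer than $1/(\gamma_-t_0)$ free channels need to be examined, however large $N$ is. In a large population these levels describe an almost fully blocked membrane, which may be far from the usual operating point of the cell.

#### Recovery after a long stimulus

Suppose a stimulus is applied during $[0,t]$ and then removed. Before and after removal the membrane follows two different dynamics, each satisfying (A). We use primes for quantities after removal, and assume that $K'=0$.

**Corollary.** *If $K=0$ under the stimulus, the time needed for all channels inactivated at time $t$ to recover is bounded in probability as $t\to\infty$. If $K\ge1$ and $c_K<1$, then for every output and every $s>0$,*

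$$
\frac{S(t+st)-S(t)}{t}\ \Longrightarrow\ \int_0^s r'_{D(v)}\,dv. \tag{5}
$$

*Here $D(v)$ is the number of survivors among $K$ individuals, where survivor $i$ dies at rate $c'_{D(v)}/(B_i+v)$ and the $B_i$ are as in Eq. 4.*

In the second case the firing rate relaxes through the values $r'_K,\dots,r'_0$ on a timescale proportional to the stimulus duration.

### TEMPORAL CORRELATIONS

Under the conditions of Theorem 1(ii), a recording that starts at a late, uniformly chosen time sees the stationary process of level $K$. When $K<N$, define

$$
\alpha=c_{K+1}>1,\qquad \Delta=r_{K+1}-r_K. \tag{6}
$$

We say that a process has *long memory* if $\operatorname{Var}S(T)/T\to\infty$ for some output.

**Theorem 2.** *Assume (A). The stationary process of level $K$ has long memory if and only if $K<N$ and $\alpha\le2$. More precisely, as $T\to\infty$:*

*(i) If $K=N$ or $\alpha>2$, then $\operatorname{Var}S(T)=O(T)$ for every output.*

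*(ii) If $K<N$ and $\alpha\le2$, there is $\kappa\in(0,\infty)$ such that every output satisfies*

$$
\operatorname{Var}S(T)=
\begin{cases}
\left(\dfrac{2\kappa\Delta^2}{(\alpha-1)(2-\alpha)(3-\alpha)}+o(1)\right)T^{3-\alpha}, & \alpha<2,\\[3mm]
\bigl(2\kappa\Delta^2+o(1)\bigr)\,T\log T, & \alpha=2.
\end{cases} \tag{7}
$$

*For $\alpha<2$, also $T^{-1/\alpha}(S(T)-r_KT)\Rightarrow\Delta\mathcal L$, where $\mathcal L$ is the centered stable variable with Lévy measure $\kappa\alpha u^{-1-\alpha}du$ on $u>0$.*

*(iii) If $K<N$, some output has $\Delta\ne0$. If also $K\ge1$, the membrane output $\int_0^tc(X_s)\,ds$ is one.*

For a stationary neuron, the exponent is thus $c_1$, the mean of $c$ with one channel blocked. Feedback changes this exponent. When $c_1\le 2$, however, it cannot cancel the long memory from all outputs.

As a check, take one channel with constant $\gamma$ and $c\in(1,2)$, and let $S$ be its available time. If $p_\infty$ is its stationary availability, then $\Delta=-p_\infty$ and $\kappa=\gamma p_\infty t_0^c$. Eq. 7 then agrees with the double integral of the covariance in Eq. 11 of Soudry and Meir (2010).

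### SELF-TUNING TOWARD THE CRITICAL EXPONENT

A variance proportional to $T^{3-\alpha}$ is the variance law of noise with spectrum $1/f^{2-\alpha}$. At fixed voltage, an exponent near the $1/f$ value requires $c$ to be adjusted to just above 1. We now show that the closed loop can make this adjustment itself.

Let $\bar c(m)$ be the time average of $c(X)$ when $m$ is held fixed. Suppose the channels carry a depolarizing current and depolarization lowers $c$. Then inactivation should raise $\bar c$. Our hypothesis is that it raises it across 1:

$$
\bar c(m)-1=\lambda_m\left(\frac mN-\theta\right),\qquad 0<\theta<1,\qquad 0<\lambda_-\le\lambda_m\le\lambda_+. \tag{8}
$$

We also need a measure of the membrane's relaxation time. Under (A) there are bounded functions $g_m$ such that, with $m$ held fixed, $g_m(X_t)+\int_0^t(c(X_s)-\bar c(m))\,ds$ is a right-continuous martingale (see Section 'The Feedback Bounds'). For any such functions, put

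$$
\tau=\max_m\|g_m\|_\infty+N\max_{m<N}\|g_{m+1}-g_m\|_\infty,\qquad \varepsilon=\gamma_+(t_0+2\tau). \tag{9}
$$

For a finite-state membrane whose rates are Lipschitz functions of $m/N$, irreducible throughout $[0,1]$, Cramer's rule shows that $\tau$ can be bounded independently of $N$.

**Theorem 3.** *Assume (A), Eq. 8 and $\varepsilon\le\lambda_-(1-\theta)/2$.*

*(i) We have $K<N$ and*

$$
0<\alpha-1\le 2\sqrt{\lambda_+\varepsilon}+\Bigl(2+\frac{\lambda_+}{\lambda_-}\Bigr)\varepsilon+\frac{\lambda_+}{N}. \tag{10}
$$

*(ii) If $N\theta\ge2$ and $N(1-\theta)\gamma_-t_0\ge2$, then $K=0$ and*

$$
0<\alpha-1\le\frac{2\varepsilon}\theta,\qquad 0<c_0-1\le\frac\varepsilon\theta,\qquad \Bigl\langle\Bigl(\frac mN-\theta\Bigr)^2\Bigr\rangle_0\le\frac{\varepsilon}{\lambda_-}. \tag{11}
$$

*(iii) If $N\theta>1$ is at distance $\delta>0$ from the integers and $\varepsilon<\lambda_-\delta^2/N^2$, then $K=\lfloor N\theta\rfloor$ and $c_K<1$.*

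In case (ii) with small $\varepsilon$, the neuron is stationary but sits next to the aging threshold, uniformly in $N$. In case (iii) it is partly frozen, and the two exponents $c_K<1<c_{K+1}$ lie on either side of the threshold. Neither case requires an equality between parameters.

The mechanism is an exact identity, valid at every stable level:

$$
\bigl\langle(c-1)(m-k)\bigr\rangle_k=t_0\bigl\langle\gamma\,(N-m)\bigr\rangle_k. \tag{12}
$$

An inactivated channel's clock has mean drift $1-c$, whatever its age. The sum of the clocks therefore integrates the error $1-c$, and the population acts as an integral controller with set point near $c=1$.

For an explicit example, let the membrane have a high and a low state, with exponents $c_H<1<c_L$. Let it jump up at rate $\omega(1-m/N)$ and down at rate $\omega m/N$. Eq. 8 holds with $\lambda_m=c_L-c_H$ and $\theta=(1-c_H)/(c_L-c_H)$. We may take $g_m=(c-\tfrac12(c_H+c_L))/\omega$, so that $\varepsilon=\gamma_+\bigl(t_0+(c_L-c_H)/\omega\bigr)$. Hence $\alpha\to1$ as $\gamma_+\to0$ and $N\to\infty$, for every choice of $c_H<1<c_L$.

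### RELATION TO PREVIOUS WORK

The channel model and its behavior under a prescribed voltage are due to Soudry and Meir (2010). The closest closed-loop study is Lowen et al. (1999), who showed by simulation that power-law channel kinetics can produce fractal spike trains. Gilboa et al. (2005) coupled a finite chain of inactivation states to neuronal excitability. Soudry and Meir (2014) obtained power-law spectra in a linearized closed loop, by imposing a scaling relation between channel numbers and timescales. Richard et al. (2018) produced long-range dependence by driving a neuron with fractional noise. In Theorem 2 the exponent is determined by the nonlinear loop itself. We know of no earlier rigorous determination of it, or of the number $K$.

Gal and Marom (2013) proposed that the excitability of a single neuron is self-organized critical, and supported this by experiments and simulations of a contact process. The general recipe of feedback with separated timescales is described by Dickman et al. (2000), and integral control in cells by Yi et al. (2000). Related self-organization has been reported for nonlinear random walks (Fedotov and Korabel, 2015), adaptive spin glasses (Lesmana et al., 2026) and networks with gain control (McClain et al., 2026). In Theorem 3 the critical point is the divergence of the mean inactivation time, and the distance from it is bounded explicitly.

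Several of our tools are borrowed. For independent channels, Eq. 4 is the Dynkin–Lamperti law (Feller, 1971, Chapter XIV). The passage from heavy tails to long memory is classical for on/off sources (Heath et al., 1998). Freezing some coordinates and averaging over the others is the method of induced chains (Fayolle et al., 1995), used for coupled queues by Borst et al. (2008). Georgiou and Wade (2014) averaged drifts of order $1/y$ over a modulating chain. That a long cycle contains one long event is familiar from heavy-tailed busy periods (Zwart, 2001). The additional difficulty here is that the environment of each channel is itself heavy-tailed, and no monotonicity is available.

## DISCUSSION

Under (A), the aging and memory of the neuron are decided by one sequence of numbers, the mean exponents of the partially blocked cell. **Table 1** lists the resulting modes. In principle these numbers can be estimated from voltage recordings under graded channel block, once $c(V)$ is known.

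**Table 1 | Modes of the closed loop.**

| Condition | Mode of behavior |
|---|---|
| $K=0$, $c_1>2$ | Stationary, without long memory. |
| $K=0$, $c_1\le2$ | Stationary, with long memory. |
| $0<K<N$, $c_K<1$ | Exactly $K$ channels age. The limiting process has long memory if and only if $c_{K+1}\le2$. |
| $K=N$, $c_N<1$ | All channels age. |

The results have several limits. We have not proved convergence in the borderline case $K\ge1$, $c_K=1$. The long-time limits are taken at fixed $N$, and we do not bound how long a recording must be to show them. Near $\alpha=1$ it may have to be very long. For a particular output such as the spike count, $\Delta\neq0$ is a hypothesis. Our statements about $1/f$ noise concern the variance law, not the pointwise form of the spectrum.

Theorem 3 establishes a mechanism and is not a fit to cortical data. Eq. 8 requires the fully available membrane to be depolarized often enough that $\bar c(0)<1$. This suggests plateau potentials or persistent currents. Sparse spiking with the parameters of Soudry and Meir (2010) does not meet the requirement. Nor does a stationary theory account for measured spectral exponents above 1. Whether these arise during the slow approach to the critical state remains open.

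## METHODS

We write $\mathbb P^k_z$ and $\mathbb E^k_z$ for level $k$ started at $z$, and omit $k$ when it is clear. Constants $C$ may depend on the model, the observable and the exponents fixed in a statement, but not on states or times. We use three classical results.

1. A process with i.i.d. cycles of finite mean length $\mu$ has a stationary version, with expectations $\mu^{-1}\mathbb E\int_0^R(\cdot)\,ds$ and cycle starts of intensity $1/\mu$. Time averages converge almost surely to stationary means. If the mean is infinite, the expected number of cycles started by time $H$ is $o(H)$ (Asmussen, 2003, Chapters V and VI).
2. Sums of $n$ centered i.i.d. variables with a finite moment of order $q\in(1,2)$ are $o(n^{1/q})$ almost surely (the Marcinkiewicz–Zygmund law).
3. Let $1<\alpha<2$, and let $\xi_i$ be centered and i.i.d. with $t^\alpha\mathbb P(\pm\xi_1>t)\to A_\pm\in[0,\infty)$. Then $n^{-1/\alpha}\sum_{i\le ns}\xi_i$ converges as a process to the centered stable process whose Lévy measure has tails $A_\pm t^{-\alpha}$ (Whitt, 2002, Section 4.5). If both constants vanish, truncation gives the limit zero.

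### BASIC TOOLS

#### Tagging a channel

Suppose that at level $k$ a free channel has clock $y>0$. Until it recovers, it affects the rest exactly as a blocked channel does. We can therefore build the process from a level-$(k+1)$ trajectory, started at the state $z'$ of the rest, and an independent unit exponential variable. Recovery occurs at the time $\ell$ when the integrated rate reaches that variable. For every nonnegative function $G$ of the trajectory,

$$
\mathbb E[G;\ell>t]=\mathbb E^{k+1}_{z'}\left[G\exp\left(-\int_0^t\frac{c(X_s)}{y+s}\,ds\right)\right]. \tag{13}
$$

In particular, the path of $(X,m)$ on $[0,t]$ agrees with a level-$(k+1)$ path except with probability at most $c_+t/y$. The construction applies at stopping times. It also applies to several channels at once, with independent exponential variables.

#### Returns to the ground state

For each $L$ there is $\eta_L>0$ such that, at every level,

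$$
\mathbb P_z(R\le h+1)\ge\eta_L\qquad(|z|\le L). \tag{14}
$$

Indeed, it suffices that all inactivated free channels recover by time 1, that none inactivates before $h+1$, and that the membrane visits $x_k$ during $[1,h+1]$. Eq. 1 and (A) bound the probability of this from below.

Apply Eq. 14 at the times $u+n(h+1)$, $n\ge0$, sum over $n$, and integrate over $u\in[0,h+1)$. This gives $\mathbb E_z\int_0^R\mathbf 1\{|Z_s|\le L\}\,ds\le(h+1)/\eta_L$ for every $z$. At a null level, fact 1 then yields

$$
\sup_z\mathbb E_z\int_0^H\mathbf 1\{|Z_s|\le L\}\,ds=o(H). \tag{15}
$$

Hence a null level has no stationary distribution. At level $N$ we always have $|z|=0$, so Eq. 14 gives $R$ an exponential tail, and that level is stable.

#### Two balance relations

Consider one cycle of a stable level $k$. The sum of the free clocks vanishes at both ends. It grows continuously at speed $m-k$, and jumps up by $t_0$ at rate $\gamma(N-m)$. Each inactivated free channel makes it jump down by $y_i$ at rate $c/y_i$. The expected total increase is finite and equals the expected total decrease. This proves Eq. 12.

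Now apply the same argument to $|Z|$. It grows at unit speed when $m>k$, and jumps up by $t_0$ at rate $(N-k)\gamma$ when $m=k$. When $m>k$, it falls at rate $c/|Z|$ by at most $|Z|$. Thus

$$\langle(c-1)\mathbf 1\{m>k\}\rangle_k\ge(N-k)t_0\langle\gamma\mathbf 1\{m=k\}\rangle_k,$$

and so

$$
c_k-1\ge\bigl\langle\bigl(c-1+(N-k)\gamma t_0\bigr)\mathbf 1\{m=k\}\bigr\rangle_k. \tag{16}
$$

The right side is strictly positive if $(N-k)\gamma_-t_0\ge1$.

### STABILITY OF THE LEVELS

#### Averages that are uniform in the initial state

**Lemma 1.** *Suppose each of the levels $k,\dots,N$ is stable or null. For every window observable,*

$$\liminf_{H\to\infty}\ \inf_z\frac1H\,\mathbb E^k_z\int_0^HF_s\,ds\ \ge\ \min\{\langle F\rangle_j:\ j\ge k,\ j\text{ stable}\}.$$

*Proof.* At a stable level, $\mathbb E_z\int_0^HF_s\,ds$ differs from its value at $z=o$ by at most $2\|F\|_\infty\mathbb E_zR$. The expected averages therefore converge uniformly on $\{|z|\le L\}$. This settles $k=N$, and we proceed by downward induction. Since constants can be added to $F$, it suffices to show that the left side is nonnegative whenever the minimum is positive.

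By induction there is $H_1$ with $\mathbb E^{k+1}_z\int_0^{H_1}F_s\,ds\ge1$ for all $z$. Tagging the channel with the largest clock gives an $L$ such that

$$\mathbb E^k_z\int_0^{H_1}F_s\,ds\ge0\qquad(|z|>L).$$

If level $k$ is stable, there is also $H_2$ with $\mathbb E_z^k\int_0^{H_2}F_s\,ds\ge0$ for $|z|\le L$. Divide time into successive blocks of length $H_1$ or $H_2$, according to the state at the start of the block. Each block has nonnegative conditional mean. Summing over the blocks that start before $H$ gives $\mathbb E^k_z\int_0^HF_s\,ds\ge-C$.

If level $k$ is null, the Markov property gives

$$
\begin{aligned}
\mathbb E_z\int_0^HF_s\,ds&=\frac1{H_1}\int_0^H\mathbb E_z\Bigl[\mathbb E_{Z_s}\int_0^{H_1}F_u\,du\Bigr]ds+O(1)\\
&\ge-C-C\,\mathbb E_z\int_0^H\mathbf 1\{|Z_s|\le L\}\,ds.
\end{aligned}
$$

Eq. 15 completes the proof. ∎

**Lemma 2.** *Suppose levels $k,\dots,N$ are stable, $0<q<\min_{j\ge k}c_j$ and $p\ge1$. For all $z$, $y\ge t_0$ and $t\ge0$,*

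$$\mathbb E^k_z\exp\left(-p\int_0^t\frac{c(X_s)}{y+s}\,ds\right)\le C\left(1+\frac ty\right)^{-pq}.$$

*Proof.* By Lemma 1 there is $H$ such that $\mathbb E_z\int_0^H(c-q)\,ds\ge0$ for every $z$. For $v\ge t_0$, put $\xi=-p\int_0^H(c-q)/(v+s)\,ds$. Then $|\xi|\le C/v$, and $\xi=-(p/v)\int_0^H(c-q)\,ds+O(v^{-2})$. Hence $\mathbb E_ze^\xi\le1+Cv^{-2}$.

Apply this to successive blocks with $v=y+nH$. The product of the bounds converges, uniformly in $y\ge t_0$. The last incomplete block contributes a bounded factor. ∎

#### The recursion

**Lemma 3.** *Suppose all levels above $k$ are stable, and $1<q<\min_{j>k}c_j$ (any $q>1$ if $k=N$). Then*

$$
\mathbb E^k_zR^q\le C(1+|z|)^q. \tag{17}
$$

*In particular, level $k$ is stable.*

*Proof.* The case $k=N$ was treated above. For $k<N$, Eq. 13 and Lemma 2 show that a free channel with clock $y$ satisfies

$$
\mathbb P(\text{no recovery during a further time }t\mid\text{past})\le C(1+t/y)^{-q}. \tag{18}
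$$

The same holds with some exponent $q'>q$.

Let $V_t$ be the largest clock at time $t$ among inactivations that began after time 0, or zero if there is none. Inactivations begin at rate at most $N\gamma_+$, so

$$
\mathbb E_zV_t^q\le C\int_0^t(t_0+u)^q(1+u/t_0)^{-q}\,du\le Ct. \tag{19}
$$

An inactivation present at time 0, with clock $y\le|z|$, contributes at most $Cy^q(1+t/y)^{q-q'}$ to $\mathbb E_z|Z_t|^q$. Taking $t=M|z|$, we obtain

$$\mathbb E_z|Z_{M|z|}|^q\le C(1+M)^{q-q'}|z|^q+CM|z|.$$

Choose $M$ large, and then $L$ large. Since $q>1$, the right side is at most $2^{-q}|z|^q$ whenever $|z|>L$.

Set $s_0=0$ and $s_{n+1}=s_n+M|Z_{s_n}|$, and stop at the first index $\nu$ with $|Z_{s_\nu}|\le L$. The $L^q$ norm of $|Z_{s_n}|\mathbf 1\{n<\nu\}$ is at most $2^{-n}|z|$. Minkowski's inequality gives $\|s_\nu\|_q\le2M|z|$.

From $\{|z|\le L\}$, run for time $h+1$. By Eq. 14, the cycle has ended with probability at least $\eta_L$. Otherwise $|Z|\le L+t_0+h+1$, and we return to $\{|z|\le L\}$ in a time with bounded $L^q$ norm. Repeating these attempts gives $\|R\|_q\le2M|z|+C\sum_{n\ge0}(1-\eta_L)^{n/q}$. ∎

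This proves the recursion in Theorem 1. Eq. 3 follows from Eq. 16 at $k=K$.

### CONVERGENCE AND AGING

In this section $K=0$ or $c_K<1$.

#### Time averages

Define the bounded function

$$\Psi=\bigl[(c-1)(m-K)-\gamma t_0(N-m)\bigr]\mathbf 1\{m\ge K\}.$$

By Eq. 12, whatever the value of $c_K$,

$$
\langle\Psi\rangle_j=(j-K)(c_j-1),\qquad j\ge K. \tag{20}
$$

This is zero for $j=K$ and positive for $j>K$.

At a level $k\le K$, let $Y$ be the sum of the free clocks other than the $K-k$ largest. When $m<K$, $Y$ is zero and no single transition changes it. When $m\ge K$, it grows at speed $m-K$, and each new inactivation adds $t_0$. Recovery of one of its $m-K$ channels removes that channel's clock, and any other recovery cannot increase it. The drift of $Y$ is therefore at most $-\Psi$. Since $Y\ge0$,

$$
\mathbb E^k_z\int_0^t\Psi\,ds\le Y(0). \tag{21}
$$

We now descend through $k=K,K-1,\dots,0$. Assume that levels $k,\dots,K-1$ are null, which is vacuous for $k=K$. Given $F$, choose $a>0$ so large that both minima $\min_{j\ge K}\langle\pm F+a\Psi\rangle_j$ are attained at $j=K$. Lemma 1 and Eq. 21 then give

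$$
\frac1t\,\mathbb E^k_z\int_0^tF_s\,ds\to\langle F\rangle_K\qquad\text{for every }z. \tag{22}
$$

If $k\ge1$, start level $k-1$ at $o$. With positive probability a channel inactivates before time 1, and then $R$ is at least the duration $\ell$ of that inactivation. Condition on the state $z'$ of the rest at its start. By Eq. 13, Jensen's inequality, and Eq. 22 with integration by parts,

$$\mathbb P(\ell>t\mid z')\ge\exp\left(-\int_0^t\frac{\mathbb E^k_{z'}c(X_s)}{t_0+s}\,ds\right)=t^{-c_K+o(1)}.$$

As $c_K<1$, this is not integrable. So level $k-1$ is null, and the induction continues. This proves Theorem 1(i), and Eq. 22 at level 0.

For (ii), apply Eq. 22 to the window observable $G=|H^{-1}\int_0^HF_s\,ds-\langle F\rangle_K|$. We have

$$\Bigl|\frac1t\int_0^tF_s\,ds-\langle F\rangle_K\Bigr|\le\frac1t\int_0^tG_s\,ds+O(H/t),$$

and $\langle G\rangle_K\to0$ as $H\to\infty$ by fact 1. This gives convergence in $L^1$.

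#### The law of the ages

If $K=0$, Eq. 18 gives $\sup_t\mathbb P_z(|Z_t|>L)\le C(|z|/L)^q+CL^{1-q}$. So the clocks are bounded in probability, and Eq. 4 holds.

Let $K\ge1$. For a list $\mathbf n=(n_1,\dots,n_l)$ of positive integers with sum $d$, put

$$M_{\mathbf n}=\sum_{i_1,\dots,i_l\text{ distinct}}y_{i_1}^{n_1}\cdots y_{i_l}^{n_l},\qquad M_\emptyset=1.$$

The drift of $y_i^n$ is $(n-c)y_i^{n-1}$ when $y_i>0$, and $\gamma t_0^n$ when $y_i=0$. No two channels switch together, and all clocks are $O(t)$ on $[0,t]$. On that interval the drift of $M_{\mathbf n}$ is therefore

$$
\sum_{j:\,n_j\ge2}(n_j-c)M_{\mathbf n-e_j}+\sum_{j:\,n_j=1}\bigl[\Phi-(l-1)(1-c)\bigr]M_{\mathbf n\setminus j}+O(t^{d-2}). \tag{23}
$$

Here $\mathbf n-e_j$ lowers entry $j$ by one, $\mathbf n\setminus j$ deletes it, and $\Phi=(1-c)m+\gamma t_0(N-m)$. Eq. 12 gives $\langle\Phi\rangle_K=K(1-c_K)$.

After integrating Eq. 23 over $[0,t]$ and taking expectations, we may replace $c$ and $\Phi$ by their level-$K$ means, with error $o(t^d)$. To see this, let $f$ be either function and put $I(s)=\int_0^s(f-\langle f\rangle_K)\,du$. Theorem 1(ii) and the Lipschitz continuity of $I$ imply that $\sup_{s\le t}|I(s)|=o(t)$ in $L^2$. The total variation of each clock on $[0,t]$ is $O(t)$ in $L^2$, because the number of inactivations is dominated by a Poisson variable of mean $N\gamma_+t$. So each polynomial of degree $d-1$ in Eq. 23 has size and total variation $O(t^{d-1})$ in $L^2$. Integration by parts and the Cauchy–Schwarz inequality give the stated error.

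By induction on $d$, the limits $\mu_{\mathbf n}=\lim t^{-d}\,\mathbb EM_{\mathbf n}(t)$ exist and satisfy

$$d\,\mu_{\mathbf n}=\sum_{j:\,n_j\ge2}(n_j-c_K)\mu_{\mathbf n-e_j}+\sum_{j:\,n_j=1}(K-l+1)(1-c_K)\mu_{\mathbf n\setminus j}.$$

Substitution shows that the solution is

$$\mu_{\mathbf n}=K(K-1)\cdots(K-l+1)\prod_{j=1}^l\prod_{i=1}^{n_j}\frac{i-c_K}{i}.$$

The inner product is the $n_j$-th moment of the $\mathrm{Beta}(1-c_K,c_K)$ law. Thus $\mu_{\mathbf n}$ is the mean of $M_{\mathbf n}$ at $(B_1,\dots,B_K,0,\dots,0)$. The $M_{\mathbf n}$ span the symmetric polynomials and the rescaled clocks are bounded, so Eq. 4 follows. Theorem 1 is proved. ∎

#### Proof of the corollary

For $K=0$ the clocks at time $t$ are bounded in probability, and $c\ge c_->0$ gives the claim.

For $K\geq 1$, suppose that at some moment after removal, $k$ channels have clocks $(b_i+o(1))t$ with $b_i>0$, while all others have clocks $o(t)$. Tag those $k$ channels, and count time from that moment. By Eq. 17, the remaining level-$k$ trajectory reaches its ground state in time $o(t)$. It then consists of i.i.d. cycles of finite mean, and the longest of the first $O(t)$ cycles is $o(t)$. Hence, in probability and locally uniformly in $s$,

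$$\frac{S(st)}t\to r_k's,\qquad\frac{|Z_{st}|}t\to0,\qquad\int_0^{st}\frac{c(X_u)}{y_i(0)+u}\,du\to c_k'\log\Bigl(1+\frac s{b_i}\Bigr).$$

The last limit uses integration by parts. It is strictly increasing and unbounded in $s$. So the rescaled time and the label of the first tagged recovery converge to those of the death process. At that recovery the same hypothesis holds with $k-1$ channels. Starting from Eq. 4 and repeating down to $k=0$ proves Eq. 5. ∎

### THE LENGTH OF A CYCLE

From now on $c_K=1$ is allowed. In this section $K<N$. Fix $q\in(1,2)$ with $q<\min_{j>K}c_j$, so that Eqs 17–19 hold at levels $K$ and $K+1$.

Call $\beta$ *admissible* if $q\le\beta\le\alpha$ and $\beta<2q$. If $\alpha\le2$, then $\alpha$ is admissible. If $\alpha>2$, then some $\beta>2$ is admissible.

#### Survival of one channel

For admissible $\beta$, define along a level-$(K+1)$ trajectory

$$W_t^{y}=\exp\left(-\int_0^t\frac{c(X_s)-\beta}{y+s}\,ds\right),\qquad W_t=W_t^{t_0}.$$

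**Lemma 4.** *There is $p>1$ such that, under $\mathbb P_z^{K+1}$,*

$$
\sup_{t\ge0}\|W_t\|_p\le C(1+|z|)^{\beta-q}. \tag{24}
$$

*If $\beta=\alpha$, then $W_t$ converges almost surely and in $L^1$ to a strictly positive limit.*

*Proof.* Lemma 2 gives, for every fixed $r\ge1$ and all $z$ and $y\ge t_0$,

$$
\|W_t^y\|_r\le C(1+t/y)^{\beta-q}. \tag{25}
$$

Since $\beta-q<q$, we can choose $p>1$ and $q_1\in(1,q)$ with $p(\beta-q)<q_1$.

*Step 1: one cycle.* On $\{2^ny<R\le2^{n+1}y\}$ we have $W_R^y\le2^\beta W^y_{2^ny}$. Hölder's inequality with Eqs 17 and 25 gives

$$
\mathbb E_z[(W_R^y)^p;R>y]\le C\sum_{n\ge0}2^{np(\beta-q)}\,\mathbb P_z(R>2^ny)^{q_1/q}\le C\left(\frac{1+|z|}{y}\right)^{q_1}. \tag{26}
$$

On $\{R\le y\}$ we have $W_R^y\le2^\beta$. Thus $\mathbb E_z(W_R^y)^p\le C$ whenever $|z|\le2y$.

For $z=o$ we need more. Put $\zeta=\int_0^R(c-\beta)\,ds$, whose mean is $(\alpha-\beta)\mathbb E_oR\ge0$. On $\{R\le y\}$, Taylor expansion gives

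$$(W_R^y)^p\le1-p\zeta/y+CR^2/y^2.$$

Since $\mathbb E_oR^q<\infty$, we have $\mathbb E_o[|\zeta|;R>y]\le Cy^{1-q}$ and $\mathbb E_o[R^2;R\le y]\le Cy^{2-q}$. Together with Eq. 26, these yield

$$
\mathbb E_o(W_R^y)^p\le1+Cy^{-q_1}. \tag{27}
$$

*Step 2: all times, for $|z|\le2y$.* Let $T_1=R<T_2<\cdots$ be the successive cycle ends, so that $T_n\ge n$. By Eq. 27,

$$(W_{T_n}^y)^p\Big/\prod_{1\le j<n}(1+Cj^{-q_1})$$

is a nonnegative supermartingale. The product converges. Hence $\mathbb E_z(W_{T'}^y)^p\le C$, where $T'$ is the first cycle end after $t$.

Now $|Z_t|\le2y+t$, so Eq. 17 bounds the conditional mean of $T'-t$, given the past $\mathcal F_t$, by $C(y+t)$. Also $W_{T'}^y\ge W_t^y\exp(-c_+(T'-t)/(y+t))$. Jensen's inequality gives $\mathbb E[(W_{T'}^y)^p\mid\mathcal F_t]\ge(W_t^y)^p/C$. Therefore $\sup_t\mathbb E_z(W_t^y)^p\le C$.

*Step 3: arbitrary $z$.* Use Eq. 25 up to time $u=|z|$. Since $|Z_u|\le2(t_0+u)$, Step 2 applies afterwards with $y=t_0+u$. This proves Eq. 24.

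If $\beta=\alpha$, fact 2 applied to the cycles gives $\int_0^t(c-\alpha)\,ds=o(t^{1/q})$ almost surely. The incomplete cycle is negligible, because the $n$-th cycle has length $o(n^{1/q})$. By integration by parts, $\log W_t$ has a finite limit. Eq. 24 supplies uniform integrability. ∎

#### A long cycle contains one long inactivation

Consider a level-$K$ cycle started at $o$. For an output $S$, put $\Xi=\sup_{u\le R}|S(u)-r_{K+1}u|$.

**Lemma 5.** *If $\alpha>2$, then $\mathbb ER^2<\infty$. If $\alpha\le2$, there is $A\in(0,\infty)$ such that*

$$
\mathbb P(R>t)\sim At^{-\alpha},\qquad\mathbb P(\Xi>t)=o(t^{-\alpha}). \tag{28}
$$

*Proof.* Let $\sigma_1<\sigma_2<\cdots$ be the times at which inactivations begin in the cycle. Let $\ell_j$ be their durations, and $z_j$ the state of the rest at $\sigma_j$. Terms for inactivations that do not occur are zero. Put $n(t)=\sum_j\mathbb P(\ell_j>t)$ and $\ell^*=\max_j\ell_j$.

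*Step 1: the expected number of long inactivations.* For admissible $\beta$, Eq. 13 reads

$$
\mathbb P(\ell_j>t\mid\mathcal F_{\sigma_j})=(1+t/t_0)^{-\beta}\,\mathbb E^{K+1}_{z_j}W_t. \tag{29}
$$

By Lemma 4, $n(t)\le CJ_\beta(1+t)^{-\beta}$, where $J_\beta=\mathbb E\sum_j(1+|z_j|)^{\beta-q}$. Inactivations begin at bounded rate, so

$$J_\beta\le C\,\mathbb E\int_0^R(1+|Z_s|)^{\beta-q}\,ds\le C+C\int_0^\infty(1+u)^{\beta-q}\,n(u)\,du.$$

The second inequality bounds the largest clock by a sum over the current inactivations.

The first inequality shows that $J_q<\infty$. If $J_\beta<\infty$, the second shows that $J_{\beta'}<\infty$ for every admissible $\beta'<\beta+q-1$. After finitely many repetitions, $J_\beta<\infty$ and $n(t)\le Ct^{-\beta}$ for any given admissible $\beta$.

If $\alpha\le2$, take $\beta=\alpha$ from here on. Dominated convergence in Eq. 29 gives

$$
t^\alpha\mathbb P(\ell_j>t)\to A_j,\qquad t^\alpha n(t)\to A:=\sum_jA_j\in(0,\infty). \tag{30}
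$$

*Step 2: the time without an old channel.* For $b\ge1$, let $\Lambda_b$ be the time in the cycle during which $|Z|\le b+t_0$. Given the past at any stopping time, the expected future contribution to $\Lambda_b$ is at most $Cb$. Indeed, Eq. 17 applies at the next entrance into this set. Iterating Markov's inequality gives

$$
\mathbb P(\Lambda_b>t)\le2e^{-t/(Cb)}. \tag{31}
$$

If no inactivation lasts longer than $b$, then $R=\Lambda_b$. Hence $\mathbb P(R>t)\le n(b)+\mathbb P(\Lambda_b>t)$. When $\alpha>2$, take an admissible $\beta>2$ and $b=t^{1-\delta}$ with $\delta$ small. This proves $\mathbb ER^2<\infty$. In the remaining steps $\alpha\le2$.

*Step 3: two long inactivations are rare.* Let $D_b$ be the number of indices with $\ell_j>b$, and suppose $j$ is the first. At time $\sigma_j+b$ all earlier inactivations have ended. The other clocks are then at most $V_b$, defined as in Eq. 19 for the level-$(K+1)$ trajectory started at $\sigma_j$. Put $v=V_b/(b+t_0)\le1$.

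By Eq. 18, the conditional probability that one of these other inactivations reaches duration $b$ is at most $Cv^q$. By Eq. 17, the rest of the cycle has conditional mean length at most $Cb$. So the expected number of later inactivations lasting longer than $b$ is at most $Cb^{1-q}$. Eq. 13 now gives

$$\mathbb P(D_b\ge2)\le Cb^{-\alpha}\,\mathbb E\sum_j\mathbb E^{K+1}_{z_j}\bigl[W_b\,(v^q+b^{1-q})\bigr].$$

Eq. 19 gives $\mathbb E_z^{K+1}v^q\le Cb^{1-q}$. By Hölder's inequality, Eq. 24 and $J_\alpha<\infty$,

$$
\mathbb P(D_b\ge2)\le Cb^{-\alpha-(q-1)(1-1/p)}. \tag{32}
$$

*Step 4: the tail of $R$.* For every integer $J$,

$$\sum_{j\le J}\mathbb P(\ell_j>t)-J\,\mathbb P(D_t\ge2)\le\mathbb P(\ell^*>t)\le n(t).$$

Eqs 30 and 32 thus give $\mathbb P(\ell^*>t)\sim At^{-\alpha}$.

On $\{D_b\le1\}$ we have $R\le\ell^*+\Lambda_b$. Taking $b=t^{1-\delta}$ with $\delta$ small in Eqs 31 and 32 gives

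$$
\mathbb P(R-\ell^*>t)=o(t^{-\alpha}). \tag{33}
$$

Since $R\ge\ell^*$, the first part of Eq. 28 follows.

*Step 5: the output.* Put $\Xi_j=\sup_{u<\ell_j}|S(\sigma_j+u)-S(\sigma_j)-r_{K+1}u|$. Then $\Xi\le C(1+R-\ell^*)+\max_j\Xi_j$. By Eq. 33, it suffices to show that $\sum_j\mathbb P(\Xi_j>t)=o(t^{-\alpha})$.

Fix $\delta>0$. For a level-$(K+1)$ trajectory, let $G_t$ be the event that $\sup_{u\le t/\delta}|S(u)-r_{K+1}u|>t$. By fact 1, $\mathbb P_z^{K+1}(G_t)\to0$ for every $z$. For large $t$, the event $\Xi_j>t$ forces $\ell_j>t/C$. It also forces either $\ell_j>t/\delta$, or $G_t$ for the trajectory started at $\sigma_j$. By Eq. 13 and Hölder's inequality,

$$\sum_j\mathbb P(\Xi_j>t)\le n(t/\delta)+Ct^{-\alpha}\,\mathbb E\sum_j(1+|z_j|)^{\alpha-q}\,\mathbb P_{z_j}^{K+1}(G_t)^{1-1/p}.$$

The last expectation tends to zero by dominated convergence, and $t^\alpha n(t/\delta)\to A\delta^\alpha$. Let $\delta\to0$. ∎

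### FLUCTUATIONS OF THE OUTPUT

We prove Theorem 2. At level $K$, put $\mu=\mathbb E_oR$ and $\bar S(t)=S(t)-r_Kt$. When $K<N$ and $\alpha\le2$, put $\kappa=A/\mu$. We have $\mathbb E_o\bar S(R)=0$ and, for $K<N$,

$$
\sup_{u\le R}|\bar S(u)-\Delta u|=\Xi. \tag{34}
$$

#### The variance

Let $f(u)$ and $v(u)$ be the mean and variance of $\bar S(R\wedge u)$ under $\mathbb P_o$. Since $\mathbb E_o\bar S(R)=0$, we have $|f(u)|\le C\,\mathbb E_o[R;R>u]$.

In the stationary process, let $T_1<T_2<\cdots$ be the cycle starts after time 0. Centering the contribution of each cycle by its conditional mean gives

$$\bar S(T)=\bar S(T_1\wedge T)+M+\sum_{T_n\le T}f(T-T_n).$$

Here $M$ is a sum of martingale differences. It is orthogonal to the first term, and $\mathbb EM^2=\mu^{-1}\int_0^Tv(u)\,du$. Since the $T_n$ are at least 1 apart, the last sum is at most $C\sum_{0\le j\le T}\mathbb E_o[R;R>j]$ in absolute value. By fact 1,

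$$
\mathbb E\,\bar S(T_1\wedge T)^2=\frac1\mu\,\mathbb E_o\int_0^R\bigl(\bar S((s+T)\wedge R)-\bar S(s)\bigr)^2ds. \tag{35}
$$

If $K=N$ or $\alpha>2$, then $\mathbb E_oR^2<\infty$. So $v$ and the last sum are bounded, and Eq. 35 is $O(T)$. This proves (i).

Let $\alpha<2$. The last sum is $O(T^{2-\alpha})$, and its square is $o(T^{3-\alpha})$. By Eq. 28, $\mathbb E_o(\Xi\wedge u)^2=o(u^{2-\alpha})$. Eq. 34 then gives

$$v(u)=\Delta^2\,\mathbb E_o(R\wedge u)^2+o(u^{2-\alpha})=\Bigl(\frac{2A\Delta^2}{2-\alpha}+o(1)\Bigr)u^{2-\alpha},$$

so that

$$\mathbb EM^2=\Bigl(\frac{2\kappa\Delta^2}{(2-\alpha)(3-\alpha)}+o(1)\Bigr)T^{3-\alpha}.$$

Next, $\mathbb E_o[R;\Xi>t]\le(t/\delta)\mathbb P_o(\Xi>t)+\mathbb E_o[R;R>t/\delta]$ for every $\delta>0$. The left side is therefore $o(t^{1-\alpha})$, and hence $\mathbb E_o[R(\Xi\wedge T)^2]=o(T^{3-\alpha})$. We may thus replace the increment in Eq. 35 by $\Delta\,((R-s)\wedge T)$. Up to an error $o(T^{3-\alpha})$, Eq. 35 becomes

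$$\frac{\Delta^2}\mu\int_0^\infty(u\wedge T)^2\,\mathbb P_o(R>u)\,du=\Bigl(\frac{2\kappa\Delta^2}{(\alpha-1)(3-\alpha)}+o(1)\Bigr)T^{3-\alpha}.$$

Adding the two contributions gives the first line of Eq. 7.

For $\alpha=2$, the same estimates give $v(u)=(2A\Delta^2+o(1))\log u$. Eq. 35 is $O(T)$, and the last sum is $O(\log T)$. This gives the second line.

#### The stable limit and nondegeneracy

Let $\alpha<2$. By Eqs 28 and 34, the centered variable $\bar S(R)$ has the same tail constants as $\Delta R$. The number of cycles completed by time $T$ is asymptotic to $T/\mu$. The two incomplete cycles contribute terms that are bounded in probability. Fact 3 and a random time change give the stable limit in (ii).

For (iii), Eq. 20 shows that the output $\int_0^t\Psi\,ds$ has $\Delta=\alpha-1>0$. If $K\ge1$, the output $\int_0^tc(X_s)\,ds$ has $\Delta=c_{K+1}-c_K>0$. Parts (i)–(iii) together give the criterion for long memory. ∎

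### THE FEEDBACK BOUNDS

#### Averaging over the membrane

We first construct $g_m$ by the standard resolvent argument. Hold $m$ fixed. By (A), the hitting time $\rho$ of $x_m$ has a uniformly exponential tail, and $\bar c(m)$ exists by fact 1. Put $f=c-\bar c(m)$ and $U_a(x)=\mathbb E_x\int_0^\infty e^{-as}f(X_s)\,ds$. Then $U_a(X_t)+\int_0^t(f-aU_a)(X_s)\,ds$ is a right-continuous martingale, and

$$U_a(x)-U_a(x_m)=\mathbb E_x\int_0^\rho e^{-as}f(X_s)\,ds-\mathbb E_x(1-e^{-a\rho})\,U_a(x_m).$$

As $a\downarrow0$, we have $aU_a(x_m)\to0$. So this difference converges uniformly to $g_m(x)=\mathbb E_x\int_0^\rho f(X_s)\,ds$, and $aU_a\to0$ uniformly. The limit has the required martingale property.

Return to the closed loop at a stable level $k$. Let $w(m)$ satisfy $|w|\le1$ and $|w(m+1)-w(m)|\le1/N$. Between channel transitions, the bounded process $w(m_t)g_{m_t}(X_t)$ has drift $-w(m)(c-\bar c(m))$. At a transition it changes by at most $\tau/N$. The expected number of transitions by time $t$ is at most $N+2N\gamma_+t$. Taking expectations, dividing by $t$ and letting $t\to\infty$, we get

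$$
\bigl|\langle w(m)\,(c-\bar c(m))\rangle_k\bigr|\le2\gamma_+\tau. \tag{36}
$$

Write $u=m/N-\theta$ and $u_k=k/N-\theta$. Taking $w=1$ in Eq. 36 gives

$$
\bigl|c_k-1-\langle\lambda_mu\rangle_k\bigr|\le\varepsilon. \tag{37}
$$

Dividing Eq. 12 by $N$ gives $\langle(c-1)(u-u_k)\rangle_k\le\gamma_+t_0$. Combining this with Eq. 36 for $w=u$ gives

$$
\langle\lambda_mu^2\rangle_k\le\varepsilon+u_k(c_k-1). \tag{38}
$$

#### Proof of Theorem 3

If $u_K>0$, then $K\ge1$ and $c_K\le1$. At level $K$ we have $u\ge u_K$, so Eq. 37 gives $\lambda_-u_K\le\varepsilon$. In all cases, therefore,

$$
u_K\le\varepsilon/\lambda_-,\qquad N-K\ge N(1-\theta)/2>0. \tag{39}
$$

(i) Put $a=\alpha-1>0$ and $d=\varepsilon/\lambda_-+1/N$, so that $u_{K+1}\le d$. Eqs 37 and 38 at level $K+1$, with the Cauchy–Schwarz inequality, give

$$a\le\varepsilon+\sqrt{\lambda_+(\varepsilon+da)}\le\varepsilon+\sqrt{\lambda_+\varepsilon}+\tfrac12\lambda_+d+\tfrac12a.$$

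Rearranging gives Eq. 10.

(ii) By Eq. 39, $(N-K)\gamma_-t_0\ge1$. Eq. 3 then forces $K=0$, and Eq. 16 gives $c_0>1$. At levels 1 and 0, Eq. 38 yields

$$(\theta-1/N)(\alpha-1)\le\varepsilon,\qquad\lambda_-\langle u^2\rangle_0+\theta(c_0-1)\le\varepsilon.$$

Since $\theta-1/N\ge\theta/2$, Eq. 11 follows.

(iii) Let $k=\lfloor N\theta\rfloor\ge1$. Eq. 39 gives $u_K<\delta/N$, so $K\le k$ and level $k$ is stable. We always have $|u|\ge\delta/N$. Eq. 38 therefore gives

$$u_k(c_k-1)\ge\lambda_-\delta^2/N^2-\varepsilon>0.$$

Since $u_k<0$, we conclude that $c_k<1$, and hence $K=k$. ∎
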